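\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,booktabs,float}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}

\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\Cov}{Cov}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bp}{\mathbf{p}}
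\newcommand{\bq}{\mathbf{q}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\del}{\boldsymbol{\Delta}}

\title{FedAvg and Layer Imbalance:\\ A Short Proof that Local Updates Learn the Representation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Federated Averaging (FedAvg) trains one shared model by repeatedly averaging the results of several local gradient steps. Collins, Hassani, Mokhtari and Shakkottai proved that, in multi-task linear regression, it recovers the subspace common to the clients' regressors at a linear rate. Their argument is a nested induction on nine hypotheses, and most of it goes into keeping the representation well conditioned. We give a short proof of the full theorem, with partial participation and any number $\tau\ge2$ of local steps. The idea is to follow the imbalance $\bB^\top\bB-\bw\bw^\top$ between the representation and the head. A local step changes it by two squares, and averaging changes it by two covariances. The resulting exact identity reduces the conditioning problem to a bound on one scalar potential. The proof also improves the constants, admits more initializations, and needs a number of clients per round that does not depend on the step size.
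\end{abstract}

\section{Introduction}\label{sec:intro}

In federated learning, many clients train a model together while their data stay where they are. The basic algorithm is Federated Averaging (FedAvg) \cite{mcmahan}: each participating client takes $\tau$ gradient steps from the server's model, and the server averages the outcomes. When the clients' tasks differ, the local steps pull the iterates away from the minimizers of the average loss, so from the viewpoint of optimization they are a source of bias.

Collins, Hassani, Mokhtari and Shakkottai \cite{chms} showed that the same steps have a benefit. Suppose the clients solve linear regression problems whose solutions span an unknown $k$-dimensional subspace, and the model is the product of a representation $\bB\in\R^{d\times k}$ and a head $\bw\in\R^k$. With $\tau\ge2$, the column space of $\bB$ converges to that subspace exponentially fast. With $\tau=1$ it need not converge to it at all.

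The mechanism they identified is simple. As long as $\bB$ is close to a suitably scaled orthonormal matrix, the local heads point in many directions, and such heads shrink the part of $\bB$ outside the true subspace. The difficulty is to show that $\bB$ stays close to scaled orthonormal, since the algorithm never normalizes it. The proof in \cite{chms} maintains four local and five global inductive hypotheses through eleven lemmas, and its central step expands the accumulated local gradients term by term. This suggests a question:
\begin{quote}
\centering
\emph{Is there a short reason why FedAvg keeps its representation well conditioned?}
\end{quote}
There is, and it comes from a quantity that gradient flow would conserve. This paper contributes the following.
\begin{itemize}[leftmargin=25pt]
\item \textbf{An exact identity for one round.} We compute the change in $\bB^\top\bB-\bw\bw^\top$ over a round of FedAvg. All terms linear in the local gradients cancel. The force that restores the conditioning appears as the difference between the covariances of the heads after the first and the last local step.
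\item \textbf{A short proof of the full theorem.} The identity, three short deterministic lemmas and one scalar potential give the main theorem of \cite{chms} with better constants. The only result we import is Hoeffding's inequality, which is not needed when all clients participate.
\item \textbf{Weaker conditions.} At no extra cost, the initial head may be as large as the trained heads, and the required number of clients per round no longer grows as the step size shrinks.
\end{itemize}

\subsection{Related work}

The closest work is \cite{chms}, whose induction builds on the analysis of MAML and ANIL in \cite{maml}. We know of no other proof of its theorem, and we keep several of its ideas. These are the approximation of the local heads, the contraction caused by their diversity (Lemma~\ref{lem:contract} is a condensed form of that argument), and the splitting of the residual along and across the current column space. The restoring term involving the centered covariance of the heads also appears there, as does the observation that errors proportional to the current distance are summable. What is new here is how that term is derived and how its remainder is bounded, which is the bulk of the original proof.

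That gradient flow on a linear network conserves the difference of the Gram matrices of adjacent layers is classical \cite{saxe,ach,dhl}. So is the cancellation of the first-order terms for gradient descent \cite{dhl,acgh}. The use nearest to ours is by Saunshi, Zhang, Khodak and Arora \cite{saunshi}, who study Reptile on two opposite tasks, with an inner gradient flow run to convergence. There a scalar imbalance is conserved by the inner loop and changed by the outer interpolation. In our setting the local steps change the imbalance to the same order as averaging does, and the proof rests on the near cancellation of the two effects.

Other results on learning shared representations concern different algorithms or models. They include methods with a separate head for each client \cite{fedrep}, first-order ANIL with infinitely many centered isotropic tasks \cite{yuksel}, and feature learning by local steps in neural networks \cite{huang,bao}.

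\textbf{Notations.} We write $\|\cdot\|$ for the Euclidean and spectral norms, $\preceq$ for the semidefinite order, $\bI$ for the $k\times k$ identity, and $\col(\bB)$ for the column space of $\bB$. The smallest singular value and eigenvalue are $\sigma_{\min}$ and $\lambda_{\min}$, and $[M]=\{1,\dots,M\}$.

\section{Problem Formulation}\label{sec:formulation}

The setting is that of \cite{chms}. Let $\bB_\ast\in\R^{d\times k}$, with $k<d$, have orthonormal columns, and let the columns of $\bB_{\ast,\perp}$ be an orthonormal basis of $\col(\bB_\ast)^\perp$. Client $i\in[M]$ has a regression problem with isotropic inputs and true regressor $\bB_\ast\bw_{\ast,i}$. Up to an additive constant, its population loss is
\[
f_i(\bB,\bw)=\tfrac12\|\bB\bw-\bB_\ast\bw_{\ast,i}\|^2,\qquad \bB\in\R^{d\times k},\ \bw\in\R^k .
\]

\textbf{FedAvg.} In round $t=0,1,\dots$ the server holds $(\bB_t,\bw_t)$ and draws a uniformly random $m$-element set $\mathcal I_t\subseteq[M]$. Each $i\in\mathcal I_t$ starts from $(\bB_{t,i,0},\bw_{t,i,0})=(\bB_t,\bw_t)$ and computes
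\[
(\bB_{t,i,s+1},\bw_{t,i,s+1})=(\bB_{t,i,s},\bw_{t,i,s})-\alpha\nabla f_i(\bB_{t,i,s},\bw_{t,i,s}),\qquad 0\le s<\tau,
\]
with step size $\alpha>0$. The next model is $(\bB_{t+1},\bw_{t+1})=\frac1m\sum_{i\in\mathcal I_t}(\bB_{t,i,\tau},\bw_{t,i,\tau})$.

\textbf{Representation learning.} The goal is to show that $\col(\bB_t)$ approaches $\col(\bB_\ast)$. A client who knows this subspace has only $k$ parameters left to fit, rather than $d$ \cite{du,tripuraneni}.

\section{Main Results}\label{sec:main}

We use the two assumptions of \cite{chms}, writing $L$ and $\kappa$ for its $L_{\max}$ and $\kappa_{\max}$. Let $\bar\bw_\ast=\frac1M\sum_i\bw_{\ast,i}$.

\begin{assumption}[Bounded heads]\label{as:bounded}
$\|\bw_{\ast,i}\|\le L$ for every $i\in[M]$.
\end{assumption}

\begin{assumption}[Diverse heads]\label{as:diverse}
$\frac1M\sum_i(\bw_{\ast,i}-\bar\bw_\ast)(\bw_{\ast,i}-\bar\bw_\ast)^\top\succeq\mu^2\bI$ for some $\mu>0$.
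\end{assumption}

Put $\kappa=L/\mu$ and $\gamma^2=\frac1M\sum_i\|\bw_{\ast,i}-\bar\bw_\ast\|^2$. Taking traces gives $k\mu^2\le\gamma^2\le L^2$, so $\kappa^2\ge k$.

\begin{definition}[Principal angle distance]
If $\bB_1,\bB_2\in\R^{d\times k}$ have rank $k$, and $\bar\bB_1,\bar\bB_2$ are orthonormal bases of their column spaces, then
\[
\dist(\bB_1,\bB_2)=\|\bar\bB_2-\bar\bB_1\bar\bB_1^\top\bar\bB_2\|=\big(1-\sigma_{\min}^2(\bar\bB_1^\top\bar\bB_2)\big)^{1/2}.
\]
\end{definition}

All our conditions are expressed through one small number $\theta$, defined by
\[
\delta_0=\dist(\bB_0,\bB_\ast),\qquad E=1-\delta_0^2,\qquad \theta=\frac{E}{1000\,\kappa^2}.
\]

\begin{theorem}[FedAvg learns the representation]\label{thm:main}
Let Assumptions~\ref{as:bounded} and~\ref{as:diverse} hold, and let $\tau\ge2$ and $T\ge1$. Suppose that (i) $\delta_0<1$, (ii) $\|\bI-\alpha\bB_0^\top\bB_0\|\le\theta/2$, (iii) $\|\bw_0\|\le2\sqrt\alpha L$, and
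\[
\alpha\le\frac{\theta}{\sqrt\tau L},\qquad m\ge\min\big(M,\ 202\,k^2\theta^{-2}\log(kT)\big).
\]
Then, with probability at least $1-4(kT)^{-99}$, for every $0\le t\le T$ the matrix $\bB_t$ has rank $k$ and
\[
\dist(\bB_t,\bB_\ast)<\big(1-0.4\,\alpha^2\tau\mu^2E\big)^t .
\]
\end{theorem}

Section~\ref{sec:sketch} explains the idea, and Appendix~\ref{app:proof} contains complete proofs of the theorem and of the two corollaries below.

\textbf{The original theorem at full strength.} The next statement is Theorem~1 of \cite{chms}, with $K$ standing for the unspecified constant in its initial conditions. The number $H\ge0$ is a second measure of heterogeneity defined there; its value plays no role for us.

\begin{corollary}[{\cite[Theorem 1]{chms}}]\label{cor:orig}
Let Assumptions~\ref{as:bounded} and~\ref{as:diverse} hold, and let $\tau\ge2$, $K\ge1$, $E_0\in(0,1]$ and $\epsilon\in(0,1)$. Suppose that $\delta_0\le\sqrt{1-E_0}$ and
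\[
\|\bI-\alpha\bB_0^\top\bB_0\|\le K\alpha^2\tau L^2\kappa^2,\qquad
\|\bw_0\|\le K\alpha^{2.5}\tau L^3,\qquad
\alpha\le\frac{1-\delta_0}{1000\sqrt{K\tau}\,L\kappa^2}.
\]
If the integers $T$ and $m$ satisfy
\[
T\ge\frac{2.5\log(1/\epsilon)}{\alpha^2\tau\mu^2E_0},\qquad
m\ge\min\Big(M,\ 20\big((\gamma/L)^2+(H/L)^4\big)(\alpha L)^{-4}\log(kT)\Big),
\]
then $\dist(\bB_T,\bB_\ast)<\epsilon$ with probability at least $1-4(kT)^{-99}$.
\end{corollary}

The version with explicit constants in the appendix of \cite{chms} has $K=1$, with $4800$ in place of $1000$ and $25$ in place of $2.5$. It is therefore covered as well.

\textbf{Poorly aligned initializations.} The contraction speeds up as the alignment improves. For a given admissible step size, $E$ thus enters the number of rounds only through a logarithm. The largest admissible step size is still proportional to $E$.

\begin{corollary}\label{cor:log}
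Under the hypotheses of Theorem~\ref{thm:main}, and with the same probability,
\[
\dist(\bB_t,\bB_\ast)^2\le\frac2E\,\big(1+0.4\,\alpha^2\tau\mu^2\big)^{-t}\qquad(0\le t\le T).
\]
\end{corollary}

\section{Intuitions and Proof Sketch}\label{sec:sketch}

\textbf{Two time scales.} We change variables to
\[
\bU=\sqrt\alpha\,\bB,\qquad \bv=\frac{\bw}{\sqrt\alpha L},\qquad \bz_i=\frac{\bB_\ast\bw_{\ast,i}}{L},\qquad \eta=\alpha^2L^2 .
\]
Fix a round, let $(\bU,\bv)$ be the server's model, and drop the client index. Starting from $(\bU_0,\bv_0)=(\bU,\bv)$, the local steps are exactly
\begin{equation}\label{eq:local}
\bU_{s+1}=\bU_s+\eta\,\be_s\bv_s^\top,\qquad \bv_{s+1}=\bv_s+\bg_s,\qquad\text{where}\quad \be_s=\bz-\bU_s\bv_s,\quad \bg_s=\bU_s^\top\be_s .
\end{equation}
Let $\E$ denote the \emph{average over the clients of this round}, and put $\Cov(\bX)=\E[\bX\bX^\top]-\E[\bX]\E[\bX]^\top$ for a vector or matrix $\bX$. The next model is $(\bU_+,\bv_+)=\E(\bU_\tau,\bv_\tau)$. The head moves with step size $1$ and the representation with step size $\eta\le\theta^2/\tau$. So if $\bU^\top\bU\approx\bI$, the first step carries the head to about $\ba=\bU^\top\bz$, and the later steps hardly move it.

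\textbf{Diverse heads contract the error.} As observed in \cite{chms}, each local step multiplies $\bY=\bB_{\ast,\perp}^\top\bU$ on the right by $\bI-\eta\bv_s\bv_s^\top$. For $s\ge1$ the heads have covariance close to $\bC=\Cov(\ba)$. One round therefore removes from $y=\|\bY\|$ a fraction of order at least $\tau\eta\lambda_{\min}(\bC)$. It remains to keep $\bU^\top\bU$ near $\bI$.

\textbf{The imbalance.} Instead of $\bI-\bU^\top\bU$ we follow
\[
\bR=\bI-\bU^\top\bU+\eta\bv\bv^\top=\bI-\alpha(\bB^\top\bB-\bw\bw^\top).
\]
The added term is negligible in size, but it cancels every term of the update that is linear in the gradients. What is left is the exact identity
\begin{equation}\label{eq:identity}
\bR_+=\bR+\eta\Big(\E\sum_{s<\tau}\bg_s\bg_s^\top-\Cov(\bv_\tau)\Big)+\Cov(\bU_\tau^\top)-\eta^2\,\E\sum_{s<\tau}\|\be_s\|^2\bv_s\bv_s^\top .
\end{equation}
Two terms dominate. The first local step adds $\eta\E[\bg_0\bg_0^\top]\approx\eta\bC$. The final heads are $\bv_\tau\approx(\bI+\bR)\ba$, so averaging subtracts about $\eta(\bI+\bR)\bC(\bI+\bR)$. Hence
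\[
\bR_+\approx\bR-\eta(\bR\bC+\bC\bR),
\]
which is a contraction. In words, when $\bU$ is too small the heads undershoot on their first step and continue to spread out, so averaging removes more from $\bR$ than the first step added. When $\bU$ is too large the reverse happens.

\textbf{Why crude estimates suffice.} The mean step $\E\bg_0$ enters the update of $\bI-\bU^\top\bU$ linearly, which is why \cite{chms} tracks the server's head to high accuracy. It enters \eqref{eq:identity} only quadratically, as do the later steps $\bg_1,\bg_2,\dots$, so bounds of order $\theta$ are enough. After the first round the total remainder is $O(\eta\theta^2(1+\tau y))$. Its first part is absorbed by the contraction of $\bR$, and its second part by the decrease of $y$. As a result, the potential $\Phi=\|\bR\|+\theta y/10$ never exceeds $\theta$.

\appendix

\section{Proofs of the Main Results}\label{app:proof}

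\subsection{Proof of Theorem~\ref{thm:main}}

Table~\ref{tab:notation} collects the notation of Section~\ref{sec:sketch}. A subscript $s$ marks a quantity evaluated at the local model $(\bU_s,\bv_s)$, a subscript $+$ marks its value after averaging, and a superscript $(t)$ names the round when this is needed.

\begin{table}[H]
\centering
\caption{Notation for one round.}\label{tab:notation}
\begin{tabular}{ll}
\toprule
Symbol & Meaning\\
\midrule
$\E$, $\Cov$ & mean and covariance over the clients of the round\\
$\be_s$, $\bg_s$ & residual $\bz-\bU_s\bv_s$ and head step $\bU_s^\top\be_s$\\
$\bR$ & $\bI-\bU^\top\bU+\eta\bv\bv^\top$\\
$\bY$, $y$ & $\bB_{\ast,\perp}^\top\bU$ and its norm\\
$\ba$, $\bC$, $\lambda$ & $\bU^\top\bz$, $\Cov(\ba)$ and $\lambda_{\min}(\bC)$\\
$\Phi$ & $\|\bR\|+\theta y/10$\\
\bottomrule
\end{tabular}
\end{table}

We use $\|\bz\|\le1$, $2\eta\le\tau\eta\le\theta^2$ and $\theta\le10^{-3}$ throughout, along with two elementary facts. First, $\dist$ is symmetric, so $\dist(\bU,\bB_\ast)=\|\bB_{\ast,\perp}^\top\bar\bU\|$ for an orthonormal basis $\bar\bU$ of $\col(\bU)$. For every $\bU$ of rank $k$ this gives
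\begin{equation}\label{eq:dist}
\sigma_{\min}(\bU)\dist(\bU,\bB_\ast)\le\|\bB_{\ast,\perp}^\top\bU\|\le\|\bU\|\dist(\bU,\bB_\ast).
\end{equation}
Second, if two client-dependent vectors satisfy $\|\bp\|,\|\bq\|\le2$ and $\|\bp-\bq\|\le\varepsilon$ for every client, then
\begin{equation}\label{eq:cov}
\|\Cov(\bp)-\Cov(\bq)\|\le4\varepsilon .
\end{equation}
Indeed, for a unit vector $\bx$, the standard deviations of $\bx^\top\bp$ and $\bx^\top\bq$ differ by at most $\varepsilon$ and sum to at most $4$.

Randomness enters only through the first lemma.

\begin{lemma}[Sampling]\label{lem:sample}
With probability at least $1-4(kT)^{-99}$, in each of the rounds $0,\dots,T-1$,
\[
\|\E\bz-\bB_\ast\bar\bw_\ast/L\|\le\theta\qquad\text{and}\qquad\Cov(\bz)\succeq0.99\,\kappa^{-2}\bB_\ast\bB_\ast^\top .
\]
\end{lemma}

\begin{proof}
For $m=M$ this always holds, so let $m<M$. Hoeffding's inequality \cite[Theorems 2 and 4]{hoeffding} says that the mean of $m$ draws without replacement from a finite population in $[-1,1]$ deviates from the population mean by more than $x$ with probability at most $2e^{-mx^2/2}$. Put $\bu_i=\bw_{\ast,i}/L$, and apply this with $x=\theta/k$ to every entry of $\bu_i$ and of $\bu_i\bu_i^\top$ in every round. The total failure probability is at most $2(k+k^2)T(kT)^{-101}\le4(kT)^{-99}$. If nothing fails, $\E\bu$ and $\E[\bu\bu^\top]$ are within $\theta$ of their population values in norm. Then $\Cov(\bu)\succeq(\kappa^{-2}-3\theta)\bI\succeq0.99\kappa^{-2}\bI$, and both claims follow from $\bz=\bB_\ast\bu$.
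\end{proof}

We now prove the theorem from Lemmas~\ref{lem:local}--\ref{lem:imbalance}. These are deterministic statements about a single round, and are proved directly afterwards.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
On the event of Lemma~\ref{lem:sample}, we show by induction on $t\le T$ that the server's model satisfies
\begin{equation}\label{eq:invariant}
\Phi\le\theta,\qquad y\le y^{(0)},\qquad\|\bv\|\le2 .
\end{equation}
This holds at $t=0$, where (iii) gives $\|\bv\|\le2$, and (ii) and \eqref{eq:dist} give
\begin{equation}\label{eq:init}
(y^{(0)})^2\le(1+\theta/2)(1-E)\le1-0.999E\le1-999\theta,\qquad
\Phi^{(0)}\le\tfrac\theta2+4\eta+\tfrac\theta{10}\le0.7\theta .
\end{equation}

Assume \eqref{eq:invariant} up to some round $t<T$. Then $\bU^\top\bB_\ast\bB_\ast^\top\bU=\bU^\top\bU-\bY^\top\bY\succeq(1-\theta-y^2)\bI$. Since $\bC=\bU^\top\Cov(\bz)\bU$, Lemma~\ref{lem:sample} and \eqref{eq:init} give
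\begin{equation}\label{eq:lambda}
\lambda\ge0.99\,\kappa^{-2}(1-\theta-y^2)\ge0.98\,\kappa^{-2}(1-y^2)\ge900\,\theta .
\end{equation}
Lemma~\ref{lem:local} gives $\|\bv_+\|\le2$, and Lemmas~\ref{lem:contract} and~\ref{lem:imbalance} give
\begin{align}
y_+&\le(1-400\tau\eta\theta)\,y,\label{eq:ystep}\\
\|\bR_+\|&\le(1-1800\eta\theta)\|\bR\|+\eta\theta^2(500+24\tau y)+\eta\|\E\bg_0\|^2.\label{eq:rstep}
\end{align}
Add $\theta/10$ times \eqref{eq:ystep} to \eqref{eq:rstep}. The decrease $40\tau\eta\theta^2y$ outweighs the error $24\tau\eta\theta^2y$. Using $\|\bR\|\ge\Phi-\theta/10$, we get
\[
\Phi_+\le(1-1800\eta\theta)\Phi+680\eta\theta^2+\eta\|\E\bg_0\|^2,\qquad\text{where }\ \E\bg_0=\E\bv_1-\bv .
\]
If $t=0$, then $\|\E\bg_0\|\le4$, so $\Phi_+\le0.7\theta+17\eta\le\theta$. If $t\ge1$, apply Lemma~\ref{lem:local}(b) to this round and the previous one. It shows that $\E\bv_1$ is within $3\theta$ of $(\bU^\top\E\bz)^{(t)}$, and that $\bv$ is within $3\theta$ of $(\bU^\top\E\bz)^{(t-1)}$. By Lemmas~\ref{lem:sample} and~\ref{lem:local}(a), these two vectors differ by at most $1.01\cdot2\theta+8\theta^2\le3\theta$. Hence $\|\E\bg_0\|\le9\theta$ and
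\[
\Phi_+\le(1-1800\eta\theta)\theta+761\eta\theta^2\le\theta .
\]
This closes the induction.

By \eqref{eq:invariant}, $\bU^\top\bU\succeq\bI-\bR\succeq(1-\theta)\bI$ in every round, so $\bB_t$ has rank $k$. Now \eqref{eq:dist}, \eqref{eq:ystep} and \eqref{eq:init} give
\[
\dist(\bB_t,\bB_\ast)\le\frac{y^{(t)}}{\sqrt{1-\theta}}<(1-400\tau\eta\theta)^t=(1-0.4\,\alpha^2\tau\mu^2E)^t.\qedhere
\]
\end{proof}

\begin{lemma}[Local steps]\label{lem:local}
If $\|\bR\|\le\theta$ and $\|\bv\|\le2$, then the following hold for every client.
\begin{enumerate}[(a)]
\item For $0\le s\le\tau$, the singular values of $\bU_s$ lie in $[0.99,1.01]$, and
\[
\|\bU_s-\bU\|\le8\theta^2,\qquad\|\bv_s\|\le2,\qquad\|\be_s\|\le4,\qquad\|\bY_s\|\le y .
\]
\item $\|\bv_s-\ba\|\le3\theta$ for $1\le s\le\tau$, and $\|\bv_\tau-(\bI+\bR)\ba\|\le51\theta^2$.
\item $\sum_{s=1}^{\tau-1}\|\bg_s\|\le9\theta$ and $\|\bU_\tau-\bU\|\le\eta(9+3\tau y)$.
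\end{enumerate}
\end{lemma}

\begin{proof}
Put $\del_s=\bI-\bU_s^\top\bU_s$. Since $\bB_{\ast,\perp}^\top\bz=0$, the updates \eqref{eq:local} give
\begin{equation}\label{eq:rec}
\bv_{s+1}=\del_s\bv_s+\bU_s^\top\bz,\qquad\bY_{s+1}=\bY_s(\bI-\eta\bv_s\bv_s^\top).
\end{equation}

\emph{(a) and (b).} We have $\|\del_0-\bR\|\le4\eta\le2\theta^2$, so the singular values of $\bU$ are within $2\theta$ of $1$. We prove by induction on $s\le\tau$ that $\|\bv_s\|\le2$ and $\|\bU_s-\bU\|\le8\eta s$. Given these bounds at $s$, we have $\|\bU_s-\bU\|\le8\theta^2$, so the singular values of $\bU_s$ lie in $[0.99,1.01]$. Hence $\|\be_s\|\le4$ and $\|\del_s-\bR\|\le2\theta^2+2.02\cdot8\theta^2\le20\theta^2$. For $s<\tau$ it follows that $\|\bU_{s+1}-\bU_s\|\le8\eta$ and, by \eqref{eq:rec},
\begin{equation}\label{eq:head}
\|\bv_{s+1}-\ba-\bR\bv_s\|\le2\cdot20\theta^2+8\theta^2=48\theta^2 .
\end{equation}
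Thus $\|\bv_{s+1}-\ba\|\le3\theta$ and $\|\bv_{s+1}\|\le2$, which completes the induction. By \eqref{eq:rec}, $\|\bY_s\|$ is nonincreasing. Because $\tau\ge2$, we have $\|\bR(\bv_{\tau-1}-\ba)\|\le3\theta^2$, and \eqref{eq:head} at $s=\tau-1$ gives the rest of (b).

\emph{(c).} Subtracting consecutive head updates in \eqref{eq:rec} gives, for $1\le s<\tau$,
\[
\bg_s=\del_s\bg_{s-1}+(\del_s-\del_{s-1})\bv_{s-1}+(\bU_s-\bU_{s-1})^\top\bz .
\]
So $\|\bg_s\|\le2\theta\|\bg_{s-1}\|+(2.02\cdot2+1)\,8\eta$. Since $\|\bg_0\|=\|\bv_1-\bv\|\le4$, the sum $G=\sum_{s=1}^{\tau-1}\|\bg_s\|$ satisfies $G\le2\theta(4+G)+41\theta^2$, and therefore $G\le9\theta$.

The component of $\be_s$ in $\col(\bU_s)$ has norm at most $\|\bg_s\|/0.99$. Its component orthogonal to $\col(\bU_s)$ equals that of $\bz$, so by \eqref{eq:dist} it has norm at most $\dist(\bU_s,\bB_\ast)\le y/0.99$. Therefore
\[
\|\bU_\tau-\bU\|\le2\eta\sum_{s<\tau}\|\be_s\|\le\frac{2\eta}{0.99}\,(4+9\theta+\tau y)\le\eta(9+3\tau y).\qedhere
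\]
\end{proof}

\begin{lemma}[Contraction]\label{lem:contract}
If $\|\bR\|\le\theta$, $\|\bv\|\le2$ and $\lambda\ge900\theta$, then $y_+\le(1-0.45\,\tau\eta\lambda)\,y$.
\end{lemma}

\begin{proof}
Sum the second recursion in \eqref{eq:rec} over $s$ and average over the clients:
\[
\bY_+=\bY(\bI-\bS)-\eta\sum_{s<\tau}\E\big[(\bY_s-\bY)\bv_s\bv_s^\top\big],\qquad\bS=\eta\sum_{s<\tau}\E[\bv_s\bv_s^\top]\preceq4\theta^2\bI .
\]
The same recursion gives $\|\bY_s-\bY\|\le4\tau\eta y\le4\theta^2y$, so the subtracted term has norm at most $16\tau\eta\theta^2y$. For $1\le s<\tau$, Lemma~\ref{lem:local}(b) and \eqref{eq:cov} give $\E[\bv_s\bv_s^\top]\succeq\Cov(\bv_s)\succeq(\lambda-12\theta)\bI$. There are at least $\tau/2$ such $s$, so
\[
y_+\le\big(1-\tau\eta(\lambda/2-6\theta-16\theta^2)\big)\,y\le(1-0.45\,\tau\eta\lambda)\,y.\qedhere
\]
\end{proof}

\begin{lemma}[Imbalance]\label{lem:imbalance}
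If $\|\bR\|\le\theta$ and $\|\bv\|\le2$, then
\[
\|\bR_+\|\le(1-2\eta\lambda)\|\bR\|+\eta\theta^2(500+24\tau y)+\eta\|\E\bg_0\|^2 .
\]
\end{lemma}

\begin{proof}
By \eqref{eq:local}, the expansions of $\bU_{s+1}^\top\bU_{s+1}$ and $\eta\bv_{s+1}\bv_{s+1}^\top$ have the same cross term $\eta(\bg_s\bv_s^\top+\bv_s\bg_s^\top)$. This gives the first identity below, and the second is the definition of $\Cov$:
\[
\bR_{s+1}=\bR_s+\eta\,\bg_s\bg_s^\top-\eta^2\|\be_s\|^2\bv_s\bv_s^\top,\qquad
\bR_+=\E\bR_\tau+\Cov(\bU_\tau^\top)-\eta\Cov(\bv_\tau).
\]
Together they prove \eqref{eq:identity}. The vector $\bg_0=\ba-\bU^\top\bU\bv$ differs from $\ba$ by a term common to all clients, so
\[
\E[\bg_0\bg_0^\top]=\bC+(\E\bg_0)(\E\bg_0)^\top .
\]
By Lemma~\ref{lem:local}(b) and \eqref{eq:cov}, $\Cov(\bv_\tau)$ is within $204\theta^2$ of $(\bI+\bR)\bC(\bI+\bR)$. Since $\|\bC\|\le2$, it is within $206\theta^2$ of $\bC+\bR\bC+\bC\bR$. Parts (a) and (c) of Lemma~\ref{lem:local} bound the other terms of \eqref{eq:identity}:
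\begin{gather*}
\eta\sum_{s=1}^{\tau-1}\|\bg_s\|^2\le81\eta\theta^2,\qquad
\eta^2\sum_{s<\tau}\|\be_s\|^2\|\bv_s\|^2\le64\eta\theta^2,\\
\|\Cov(\bU_\tau^\top)\|\le\E\|\bU_\tau-\bU\|^2\le8\theta^2\cdot\eta(9+3\tau y).
\end{gather*}
As $206+81+64+72\le500$, we obtain
\[
\big\|\bR_+-\bR+\eta(\bR\bC+\bC\bR)\big\|\le\eta\theta^2(500+24\tau y)+\eta\|\E\bg_0\|^2 .
\]
Finally, $\bR-\eta(\bR\bC+\bC\bR)=\bR(\frac12\bI-\eta\bC)+(\frac12\bI-\eta\bC)\bR$, and $\|\frac12\bI-\eta\bC\|=\frac12-\eta\lambda$.
\end{proof}

\subsection{Proofs of Corollaries~\ref{cor:orig} and~\ref{cor:log}}

\begin{proof}[Proof of Corollary~\ref{cor:orig}]
We check the hypotheses of Theorem~\ref{thm:main}. We have $E\ge E_0>0$ and $E\ge1-\delta_0$, so the step size satisfies $K\alpha^2\tau L^2\le\theta^2$. Hence
\[
\alpha\le\frac{\theta}{\sqrt\tau L},\qquad\|\bI-\alpha\bB_0^\top\bB_0\|\le\theta^2\kappa^2\le\frac{\theta}{1000},\qquad\|\bw_0\|\le\theta^2\sqrt\alpha L .
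\]
The bounds $\gamma^2\ge k\mu^2$, $\alpha L\le\theta$, $\theta^{-2}\ge10^6\kappa^4$ and $\kappa^2\ge k$ give
\[
20(\gamma/L)^2(\alpha L)^{-4}\ge20\,k\kappa^{-2}\theta^{-4}\ge202\,k^2\theta^{-2},
\]
so $m$ is large enough. The theorem yields $\dist(\bB_T,\bB_\ast)<\exp(-0.4\,\alpha^2\tau\mu^2E_0T)\le\epsilon$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:log}]
Work on the event of Lemma~\ref{lem:sample}, and put $q=y^2$ and $b=0.4\,\alpha^2\tau\mu^2=0.4\,\tau\eta\kappa^{-2}$. Lemma~\ref{lem:contract} and \eqref{eq:lambda} give $q_+\le(1-b(1-q))q$, and hence $1-q_+\ge(1-q)(1+bq)$. Therefore
\[
\frac{q_+}{1-q_+}\le\Big(1-\frac{b}{1+bq}\Big)\frac{q}{1-q}\le\frac1{1+b}\cdot\frac{q}{1-q}.
\]
By \eqref{eq:init}, this ratio starts at no more than $1/(0.999E)$. The claim follows from $\dist(\bB_t,\bB_\ast)^2\le q^{(t)}/(1-\theta)$.
\end{proof}

\end{document}
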